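# The Price of Partitioning in the Dependency Graph Approach for Multiprocessor Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependency graph approach for frame-based real-time tasks first fixes the order of the critical sections and then schedules the resulting graph on $M$ processors. Under partitioned scheduling, it was known to lose a factor of at least $2-\frac1M$ in the worst case. This paper determines how much partitioning can cost.

If subjobs are non-preemptive and each task has at most $k$ critical sections, the worst-case ratio between the optimal partitioned and the optimal semi-partitioned makespan of a dependency graph is $\Theta(\min\{k,M\})$, already with one semaphore. If $k$ is unbounded, the supremum is exactly $M$, the ratio of running everything on one processor. In that case the optimal partitioned makespan is also $\mathcal{NP}$-hard to approximate within $M-3-\epsilon$ for every fixed $M\ge5$.

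If all subjobs, including critical sections, may be preempted, the supremum drops to exactly the expected maximum load of $M$ balls in $M$ bins. With such preemption and one critical section per task, Graham's bound can be met without migration, so the factor $2-\frac1M$ is tight in that case.

## 1 Introduction

Real-time tasks that share data protect it by critical sections. On a multiprocessor, the resulting delays depend on where the tasks may run. *Partitioned* scheduling keeps each task on one processor, as in the multiprocessor priority ceiling protocol [1]. *Semi-partitioned* scheduling lets a task move between its sections, and *global* scheduling lets it move at any time.

Chen, von der Brüggen, Shi, and Ueter [2] proposed to decide the order of the critical sections offline. Their *dependency graph approach* constructs a precedence graph with a short critical path and then schedules it. For one critical section per task, they obtained semi-partitioned schedules with approximation ratio $2+\epsilon-\frac{1+\epsilon}{M}$. They also showed that, even with both steps solved optimally, the ratio is at least $2-\frac1M$ under partitioned or semi-partitioned scheduling, and at least $2-\frac2M+\frac1{M^2}$ under global scheduling. They named the partitioned second step $P|prec,tied|C_{\max}$, gave heuristics for it, and attributed the weaker experimental performance of partitioning mainly to this problem being poorly understood.

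Shi et al. [3] studied the case of three subjobs per task, showing limits of existing algorithms and giving further heuristics. Chen et al. [4] extended the approach to several critical sections per task and related its first step to job shop scheduling. Tied subjobs also occur in OpenMP, where Sun et al. [5] analyzed particular schedulers. Kulkarni et al. [6] exhibited constant gaps between migratory, non-migratory, and non-preemptive schedules of ordinary precedence graphs. Strong lower bounds are known when the input prescribes the machine of every operation [7], [8], [9]. They do not directly apply here, because our scheduler chooses the partition.

To our knowledge, the following questions were open:

- *How much can the best partitioned schedule of a dependency graph lose against migration?*
- *Can the best partitioned schedule be approximated within a constant?*
- *In which settings is the lower bound $2-\frac1M$ the right answer?*

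**Contribution:** We consider frame-based tasks with at most $k$ non-nested critical sections each. The model of [2] is $k=1$, and that of [4] allows any $k$.

- For non-preemptive subjobs and unbounded $k$, the approximation ratio of the partitioned approach is exactly $M$ (Theorem 1).
- For non-preemptive subjobs and $k\ge2$, the worst-case gap between partitioned and semi-partitioned scheduling of one graph lies between $\frac16\min\{k-1,M\}$ and $\min\{4k+3,M\}$ (Theorems 2 and 4).
- For unbounded $k$ and every fixed $M\ge5$, approximating $P|prec,tied|C_{\max}$ within $M-3-\epsilon$ is $\mathcal{NP}$-hard. Given the main theorem of a recent preprint [10], this improves to $M-1-\epsilon$ for $M\ge3$ (Theorem 3). Ratio $M$ is trivial.
- If all subjobs are preemptive and $k$ is unbounded, the worst-case gap equals the expected maximum load of $M$ balls in $M$ bins (Theorem 5).
- For $k=1$, we give partitioned schedules within $2-\frac1M$ of the global optimum of the graph if all subjobs are preemptive, and within $1+M/\lfloor M/2\rfloor$ without preemption (Theorem 6).

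The non-preemptive lower bounds let tasks synchronize at very different frequencies. This idea comes from the job shop instances of Feige and Scheideler [7], and Mastrolilli and Svensson [8] combined it with graph coloring. Our constructions make it work against every partition and, in Theorem 2, with only $k$ synchronizations per task.

## 2 System Model

### 2.1 Task Model

There are $N$ tasks, all released at time $0$, and $M\ge2$ identical processors. Task $\tau_i$ is a sequence of *subjobs*
$$C_{i,1},A_{i,1},C_{i,2},\dots,A_{i,k_i},C_{i,k_i+1},\qquad k_i\le k.$$
The same symbols denote their lengths. Each $A_{i,j}>0$ is a critical section guarded by one binary semaphore. Each $C_{i,j}\ge0$ is a non-critical section, which needs no processor if it is empty. The total length of all subjobs is $W$.

A *dependency graph* $G$ is an acyclic graph on the subjobs. It consists of the chain of each task and, for each semaphore, a chain through its critical sections. The length of a longest path is $len(G)$. We write $G^*$ for any dependency graph of the task set that minimizes $len$.

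### 2.2 Scheduling Strategies

A schedule of $G$ starts a subjob only after its predecessors have finished. It is *non-preemptive* if every subjob runs in one time interval on one processor. A task may still suspend between subjobs. In a *preemptive* schedule, any subjob may be interrupted finitely often, and an interrupted critical section keeps its semaphore.

We compare four optimal makespans.

| Symbol | Schedules allowed |
|---|---|
| $OPT_{glob}(G)$ | preemptive, arbitrary migration |
| $OPT_{semi}(G)$ | non-preemptive, migration between subjobs |
| $OPT_{pp}(G)$ | preemptive, partitioned |
| $OPT_{np}(G)$ | non-preemptive, partitioned |

The last row is the problem $P|prec,tied|C_{\max}$. All four values are at least $OPT_{glob}(G)\ge\max\{W/M,\ len(G)\}$. Graham's list scheduling [11] gives
$$OPT_{semi}(G)\le \frac WM+\Big(1-\frac1M\Big)len(G).\tag{1}$$
Using a single processor gives
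$$OPT_{np}(G)\le W\le M\cdot OPT_{glob}(G).\tag{2}$$

### 2.3 Approximation Metrics

For a scheduling paradigm with optimum $OPT$, the *ratio of the dependency graph approach* is the supremum of $OPT(G^*)/\min_G OPT(G)$ over all task sets and all choices of $G^*$. It measures the loss when both steps are solved optimally. It is at most $M$, since the numerator is at most $W$ and the denominator is at least $W/M$. For tasks with a common deadline, all our makespan ratios can also be read as speedup factors.

## 3 Timetable Instances

The three non-preemptive lower bounds use instances of the following form.

**Definition 1.** A *timetable instance* has integer parameters $J,d\ge1$ and $r\ge2$, and a length $\delta>0$. Each task has a *level* in $\{1,\dots,J\}$ and a finite set of numbers called *marks*. Some intervals $[a,b]$ between consecutive marks of a task are its *cells*. We require:

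- **(T1)** The cells of level $j$ have a common length $\ell_j$ and pairwise disjoint interiors, and $\ell_{j+1}\le\ell_j/r$.
- **(T2)** Every point lies in the interior of at most $d$ cells.

A task has one critical section of length $\delta$ per mark, in increasing order of the marks. One semaphore guards all critical sections. The non-critical section between the endpoints of a cell $[a,b]$ has length $b-a$ and is called a *long section*. All other non-critical sections are empty.

We write $\ell(x)$ for the length of a long section $x$, and $\ell(X)$ for the total length of a set $X$ of them. The total length of all critical sections is $\Delta$. Choosing $\delta$ makes $\Delta$ as small as we wish.

**Definition 2.** A dependency graph of a timetable instance is *conforming* if it orders the critical sections by nondecreasing mark, and any two long sections of the same level lie on a common path.

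**Lemma 1.** *A conforming graph exists. If all marks lie in $[0,H]$, every conforming graph $G$ has $len(G)\le H+\Delta$.*

**Proof.** Sort the critical sections by mark. Among equal marks, put first those that end a cell of their task. This order agrees with the task chains, so the graph is acyclic.

Take cells $[a,b]$ and $[a',b']$ of one level with $b\le a'$. If $b<a'$, or if they belong to one task, their long sections lie on a common path. Otherwise $b=a'$, and by (T1) the mark $a'$ of the second task does not end a cell. It therefore comes after the mark $b$ of the first task, which again gives a path.

On any path of a conforming graph, the cells of the long sections appear from left to right with disjoint interiors. Their total length is at most $H$. ∎

Fix a non-preemptive partitioned schedule of a conforming graph, with makespan $T$.

**Definition 3.** Let a long section $x$ run on processor $p$. Let $\alpha_x$ be the mark of the last critical section executed on $p$ before $x$, and $\beta_x$ the mark of the first one executed on $p$ after $x$. The *window* of $x$ is $w_x=[\alpha_x,\beta_x]$.

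**Lemma 2.**

1. *The window $w_x$ is contained in the cell of $x$.*
2. *No task on the processor of $x$ has a mark in $(\alpha_x,\beta_x)$.*
3. *If the executions of $x$ and $y$ overlap in time, then $w_x\cap w_y\ne\emptyset$.*

**Proof.** Critical sections are executed in nondecreasing order of their marks. The two that delimit $x$ run on its processor, which gives the first claim. Since $x$ is not preempted, every critical section on that processor runs before or after $x$, which gives the second.

For the third, suppose $\beta_x<\alpha_y$. Then $x$ ends before the critical section defining $\beta_x$ starts. That section precedes the one defining $\alpha_y$, which ends before $y$ starts. The case $\beta_y<\alpha_x$ is symmetric. ∎

The next lemma says that long sections with narrow windows run almost sequentially, regardless of the number of processors.

**Lemma 3.** *Let $X$ be a set of long sections and $\gamma\ge0$. If $|w_x|\le\gamma\,\ell(x)$ for every $x\in X$ of level less than $J$, then*
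$$T\ge\frac{\ell(X)}{1+d\,(\gamma+2/r)}.$$

**Proof.** Scan $X$ by nondecreasing level. Select a section if its execution overlaps that of no previously selected section. The selected sections have total length at most $T$.

Charge each unselected $y$ to a previously selected $x$ that overlaps it. Sections of equal level lie on a common path and cannot overlap. Hence $x$ has a smaller level than $y$, and in particular a level less than $J$.

By Lemma 2, the cell of $y$ meets $w_x$. By (T1), its length is at most $\ell(x)/r$. All cells charged to $x$ therefore lie in one interval of length at most $(\gamma+2/r)\ell(x)$. By (T2), their total length is at most $d(\gamma+2/r)\ell(x)$. Summing over the selected sections proves the lemma. ∎

## 4 Lower Bounds and Computational Complexity

### 4.1 Unbounded Number of Critical Sections

**Theorem 1.** *For every $M\ge2$ and $\epsilon>0$, there is a task set with one semaphore for which every $G^*$ satisfies*
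$$OPT_{np}(G^*)\ge(M-\epsilon)\max\Big\{OPT_{semi}(G^*),\ \min_G OPT_{np}(G)\Big\}.$$
*Hence, for unbounded $k$, the ratio of the dependency graph approach under non-preemptive partitioned scheduling is exactly $M$, and so is the supremum of $OPT_{np}(G)/OPT_{semi}(G)$.*

**Proof.** Consider the following instance:

- $N$ is a multiple of $M$, $J=d=N$, and $r=N^2$.
- Task $\tau_j$ has level $j$ and the marks $h\,r^{-j}$ for $h=0,\dots,r^j$.
- Every interval between consecutive marks of a task is a cell.
- $\Delta<r^{-N}$.

Each task has long sections of total length $1$. By Lemma 1, $len(G^*)\le1+\Delta$.

Suppose that a graph puts a mark $b$ of $\tau_i$ before a mark $a<b$ of $\tau_j$. Follow $\tau_i$ up to $b$, then the semaphore chain to $a$, and then $\tau_j$ to its end. This path has length at least $b+1-a\ge1+r^{-N}$. So every $G^*$ orders the critical sections by mark. As each level has only one task, every $G^*$ is conforming.

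Take any non-preemptive partitioned schedule of $G^*$. On each nonempty processor, set aside the task of highest level. Let $X$ contain the long sections of all other tasks, so $\ell(X)\ge N-M$. Each $x\in X$ shares its processor with a task whose marks divide $[0,1]$ into intervals of length at most $\ell(x)/r$. Lemma 2 gives $|w_x|\le\ell(x)/r$, and Lemma 3 gives
$$OPT_{np}(G^*)\ge\frac{N-M}{1+3/N}.$$

By (1), $OPT_{semi}(G^*)\le N/M+2$. To bound $\min_G OPT_{np}(G)$, give each processor $N/M$ tasks to run one after another, and grant the semaphore to a requesting task whenever it is free. A processor waits only while another executes a critical section, so it finishes by $N/M+\Delta$. The order of the grants defines a dependency graph for which this schedule is feasible.

Letting $N\to\infty$ proves the inequality. The matching upper bounds were noted in Section 2. ∎

### 4.2 Bounded Number of Critical Sections

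The tasks above have exponentially many critical sections. We now show that $k$ critical sections already cost a factor linear in $k$. The timetable consists of $k-1$ rounds. Each task works in one round and synchronizes at the corresponding position in all others. A window in one round then keeps tasks of higher level at that position off its processor, whichever round they work in.

**Theorem 2.** *Let $M,k\ge2$, $a=M/(k-1)$, and $\epsilon>0$. There is a dependency graph $G$ with one semaphore and $k$ critical sections per task such that*
$$\frac{OPT_{np}(G)}{OPT_{semi}(G)}\ge\frac{M}{\big(\sqrt a+\sqrt{1+a}\big)^2}-\epsilon.$$
*In particular, this ratio can be at least $\frac16\min\{k-1,M\}$.*

**Proof.** Let $K=k-1$, let $d\ge2$ be an integer, and construct the following instance:

- $J=Kd$, $r=d^2$, $\ell_j=r^{-j}$, and $\Delta\le1$.
- *Round* $q\in\{0,\dots,K-1\}$ is the interval $[q,q+1]$. Level $j$ works in round $q_j=j\bmod K$.
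- For each level $j$ and each interval $I=[h\ell_j,(h+1)\ell_j]$ with $h=0,\dots,r^j-1$, there is one task. Its only cell is $q_j+I$. Its marks are the two endpoints of this cell and the midpoint of $q+I$ for each round $q\ne q_j$.

Each task has $K+1=k$ marks. The cells of a level tile one round, and $d$ levels work in each round. Thus (T1) and (T2) hold, and the long sections have total length $Kd$. Let $G$ be conforming. By Lemma 1 and (1),
$$OPT_{semi}(G)\le Kd/M+K+1.\tag{3}$$

Fix a non-preemptive partitioned schedule of $G$ with makespan $T$. For a long section $x$ of level $j$, write $q_x=q_j$, and let $I_x$ be the interval defining its task. Its *core* is the possibly empty set
$$\big\{\theta:\ \alpha_x+\ell(x)/r<q_x+\theta<\beta_x-\ell(x)/r\big\}.$$
The core is an interval in the interior of $I_x\subseteq[0,1]$, of length at least $|w_x|-2\ell(x)/r$.

**Distinct long sections on one processor have disjoint cores.** For equal levels, this holds because $I_x$ and $I_y$ have disjoint interiors. Suppose that $x$ has a smaller level than $y$ and that $\theta$ lies in both cores. Then $\theta\in I_y$ and $|I_y|\le\ell(x)/r$, so
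$$q_x+I_y\subseteq(\alpha_x,\beta_x).$$
The task of $y$ has a mark in $q_x+I_y$, namely an endpoint if $q_y=q_x$ and the midpoint otherwise. This contradicts Lemma 2.

The cores on each processor therefore have total length at most $1$. Summing over the processors,
$$\sum_x|w_x|\le M+2Kd/r=K\,(a+2/d).\tag{4}$$

**Narrow windows force a long schedule.** Fix $\lambda>a$, and let $X$ be the set of long sections with $|w_x|\le(\lambda/d)\,\ell(x)$. By (4), the other long sections have total length at most $Kd\,(a+2/d)/\lambda$. Lemma 3 with $\gamma=\lambda/d$ yields
$$T\ge Kd\cdot\frac{1-(a+2/d)/\lambda}{1+\lambda+2/d}.\tag{5}$$

As $d\to\infty$, the quotient of the bounds (5) and (3) tends to $M(1-a/\lambda)/(1+\lambda)$. Choose $\lambda=a+\sqrt{a(1+a)}$. Then
$$1-\frac a\lambda=\frac{\sqrt{1+a}}{\sqrt a+\sqrt{1+a}},\qquad 1+\lambda=\sqrt{1+a}\,\big(\sqrt a+\sqrt{1+a}\big),$$
which gives the stated bound. Finally, $(\sqrt a+\sqrt{1+a})^2<4a+2$, so the limit strictly exceeds $(4/K+2/M)^{-1}\ge\min\{K,M\}/6$. ∎

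In particular, $k=O(M/\epsilon^2)$ critical sections per task suffice for a gap of $(1-\epsilon)M$.

### 4.3 Computational Complexity

We next show that a good partitioned schedule is hard to find even when one exists. In a vertex coloring of a simple graph, call a vertex *good* if no neighbor has its color. For an integer $c\ge2$, let $\mathcal H(c)$ be the following statement.

> For every fixed $\eta>0$ that is sufficiently small, it is $\mathcal{NP}$-hard to distinguish these two cases for an $n$-vertex graph.
> **Yes:** some coloring with $c$ colors has at least $(1-\eta)n$ good vertices.
> **No:** every independent set has at most $\eta n$ vertices.

We use two known results.

- The 2-to-2 Games Theorem, completed by Khot, Minzer, and Safra [12], together with the reduction of Dinur, Mossel, and Regev [13], shows that the No case is $\mathcal{NP}$-hard to distinguish from the case where four disjoint independent sets cover at least $(1-\eta)n$ vertices. Giving the remaining vertices a fifth color yields $\mathcal H(5)$.
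- The preprint [10] states that the No case is $\mathcal{NP}$-hard to distinguish from 3-colorability. This implies $\mathcal H(3)$.

**Theorem 3.** *Suppose that $\mathcal H(c)$ holds. For every fixed $M\ge c$ and $0<\epsilon<1$, it is $\mathcal{NP}$-hard to approximate $OPT_{np}(G)$ within $M-c+2-\epsilon$ on dependency graphs with one semaphore and unbounded $k$. The factor is thus $M-3-\epsilon$ for $M\ge5$, and, given [10], it is $M-1-\epsilon$ for $M\ge3$.*

**Proof.** Let $F$ be a graph on the vertices $1,\dots,n$. Put $J=d=M-c+2$. The integer $r$ and the rational $\eta$ are constants chosen at the end. Choose $\delta$ so that $\Delta=\eta$.

The only *block* of level $1$ is $[0,1]$. A block $B$ of level $j<J$ is divided into $n$ equal intervals $B_1,\dots,B_n$. Each $B_v$ is divided by $r-1$ *cut points* into $r$ equal blocks of level $j+1$. The tasks are as follows:

- For each block $B$ of level $j<J$ and each vertex $v$, there is a task $\tau_{B,v}$ of level $j$ with the single cell $B_v$. Its marks are the endpoints of $B_v$ and all cut points of $B_u$ for every neighbor $u$ of $v$.
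- For each block $B$ of level $J$, there is one task of level $J$ with cell $B$ and no further marks.

The cells of each level tile $[0,1]$, and (T1) and (T2) hold.

We define a sequence $S(B)$ of critical sections recursively. At level $J$, it consists of the two critical sections of the task of $B$. At a level $j<J$, it is the concatenation, for $v=1,\dots,n$, of three parts:

1. The critical section of $\tau_{B,v}$ at the left endpoint of $B_v$.
2. The sequences of the $r$ blocks in $B_v$, from left to right. Between two consecutive ones, we insert the critical sections that the tasks $\tau_{B,u}$, for neighbors $u$ of $v$, have at the cut point separating them.
3. The critical section of $\tau_{B,v}$ at the right endpoint of $B_v$.

In $S([0,1])$ the marks are nondecreasing, and each cell ends before the next cell of its level begins. So this sequence defines a conforming graph $G$. Since $J$ and $r$ are constants, $G$ can be built in polynomial time.

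**Yes case.** Let $\Delta_B$ be the total length of the critical sections in $S(B)$. We claim that, for a block $B$ of level $j$, the tasks occurring in $S(B)$ have a non-preemptive partitioned schedule on any $M-j+1$ processors that follows $S(B)$ and has length at most
$$\big(1+(J-j)\eta\big)|B|+\Delta_B.$$

For $j=J$, one processor suffices. For $j<J$, we use downward induction. We have $M-j+1\ge c$ processors, so we can reserve one for each color. Assign $\tau_{B,v}$ to the processor of the color of $v$, and handle $v=1,\dots,n$ in turn.

Let $p$ be the processor of $\tau_{B,v}$. Execute part 1, then the items of part 2 one after another, and then part 3. Each block in part 2 is scheduled by induction on the $M-j$ processors other than $p$. Each inserted critical section runs on the processor of its task. Part 2 takes at most $(1+(J-j-1)\eta)|B_v|$ plus the length of its critical sections.

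It remains to place the long section of $\tau_{B,v}$, which has length $|B_v|$.

- If $v$ is good, part 2 does not use $p$. Run the long section in parallel with part 2, and start part 3 when both have finished. The bound for part 2 covers both.
- Otherwise, run the long section before part 2, which adds $|B_v|$.

At most $\eta n$ vertices are not good, so the additions total at most $\eta|B|$. This proves the claim, and hence $OPT_{np}(G)\le1+J\eta$.

**No case.** Fix any non-preemptive partitioned schedule, a block $B$ of level less than $J$, and a processor $p$. Consider the vertices $v$ for which $\tau_{B,v}$ is on $p$ but no $\tau_{B,u}$ with $u$ adjacent to $v$ is on $p$. They form an independent set, so there are at most $\eta n$ of them.

Thus, for all but $M\eta n$ vertices $v$, some task on the processor of $\tau_{B,v}$ has a mark at every cut point of $B_v$. By Lemma 2, the long section of such a $\tau_{B,v}$ has a window of length at most $|B_v|/r$.

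Let $X$ contain these long sections for all blocks, together with all long sections of level $J$. Then $\ell(X)\ge J(1-M\eta)$, and Lemma 3 gives
$$OPT_{np}(G)\ge\frac{J(1-M\eta)}{1+3J/r}.$$

For small $\eta$ and large $r$, the bounds of the two cases differ by a factor greater than $J-\epsilon$. ∎

### 4.4 Remarks: Non-Preemptive Critical Sections

Many protocols forbid preemption only inside critical sections. Theorems 1–3 carry over to this setting if more semaphores are allowed. Declare each long section to be a critical section with a semaphore of its own. This changes no precedence constraint, and every nonempty subjob is again non-preemptive. In Theorem 2, each task gains one critical section.

## 5 Algorithms to Partition Dependency Graphs

### 5.1 Non-Preemptive Scheduling

The following algorithm matches Theorem 2 up to a constant factor. Its coloring step is Gyárfás's argument for multiple-interval graphs [14].

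**Theorem 4.** *If each task has at most $k$ critical sections, a non-preemptive partitioned schedule of $G$ with makespan at most*
$$\min\Big\{W,\ (4k+2)\frac WM+len(G)\Big\}\le\min\{M,\ 4k+3\}\cdot OPT_{glob}(G)$$
*can be computed in polynomial time.*

**Proof.** Let $\sigma=2k+1$ and $m=\lceil M/(2\sigma)\rceil$. Compute a list schedule of $G$ on $m$ processors. Its makespan is at most $W$, and at most $W/m+len(G)$.

Call two tasks *conflicting* if they ever run simultaneously. In each conflicting pair, one task starts a subjob at a time when the other is running. A task starts at most $\sigma$ subjobs, and at most $m-1$ other tasks run at each such time. Hence any set of $N'$ tasks contains at most $N'\sigma(m-1)$ conflicting pairs. Some task in the set thus has at most $2\sigma(m-1)<M$ conflicts within the set.

Remove such tasks one at a time, and color them greedily in reverse order with $M$ colors so that conflicting tasks get different colors. Keep all start times and use the colors as processors. ∎

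### 5.2 Preemptive Scheduling

With preemption, simultaneous subjobs on one processor can simply share it.

**Lemma 4.** *Take a schedule of $G$ on any number of processors and a partition of the tasks into $M$ classes. Let $\mu(t)$ be the largest number of tasks of one class running at time $t$. Then $G$ has a preemptive partitioned schedule on $M$ processors with makespan at most $\int\mu(t)\,dt$.*

**Proof.** Cut the given schedule whenever a subjob starts, stops, or resumes. Replace each piece of length $h$ by one of length $\mu h$, where $\mu$ is the value of $\mu(t)$ on the piece. In the new piece, the processor of each class executes the running subjobs of that class one after another, for $h$ time units each. A predecessor of any such subjob finished in an earlier piece, so all precedence constraints hold. ∎

Let $\Lambda_M$ be the expected maximum load when $M$ balls are thrown independently and uniformly into $M$ bins. For example, $\Lambda_2=3/2$, and $\Lambda_M=(1+o(1))\ln M/\ln\ln M$ [15].

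**Theorem 5.** *Over all dependency graphs with unbounded $k$,*
$$\sup_G\frac{OPT_{pp}(G)}{OPT_{glob}(G)}=\sup_G\frac{OPT_{pp}(G)}{OPT_{semi}(G)}=\Lambda_M.$$

**Proof.** For the upper bound, apply Lemma 4 to a global schedule, assigning the tasks to classes independently and uniformly. At most $M$ tasks run at any time, so $\mathbb E[\mu(t)]\le\Lambda_M$. Some partition therefore stretches the makespan by at most $\Lambda_M$.

For the lower bound, take $N$ tasks, one semaphore, and one *phase* for each of the $P=\binom NM$ sets of $M$ tasks. In a phase, each task of the set executes an opening critical section, a non-critical section of length $1$, and a closing critical section. Order the critical sections phase by phase, with the opening ones first. Let their total length be $1$. Then $OPT_{semi}(G)\le P+1$.

Different phases cannot overlap. For any partition, the makespan is therefore at least $P\cdot E$, where $E$ is the expected largest number of tasks on one processor in a uniformly random set of $M$ tasks.

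Let $E'$ be the same expectation for $M$ independent uniform draws of tasks, counted with multiplicity. The draws repeat a task with probability at most $M^2/N$, and otherwise form a uniformly random set. Hence $E\ge E'-M^3/N$.

The value $E'$ is the expected maximum of a multinomial vector with $M$ trials and $M$ outcomes. Rinott [16] proved that the expectation of a Schur-convex function of a multinomial vector is Schur-convex in the outcome probabilities. The maximum is Schur-convex, so $E'$ is smallest for equal probabilities. Thus $E'\ge\Lambda_M$, and letting $N\to\infty$ completes the proof. ∎

### 5.3 One Critical Section per Task

We now return to the model of [2], where each task has exactly one critical section. We use the balanced interval coloring theorem of Antoniadis et al. [17]. It states that any finite family of intervals can be colored with $M$ colors, in polynomial time, so that at every point the numbers of intervals of any two colors differ by at most one.

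**Theorem 6.** *If each task has one critical section, the following partitioned schedules of $G$ can be computed in polynomial time:*

1. *A preemptive schedule with makespan at most $W/M+(1-\frac1M)\,len(G)$.*
2. *A schedule that runs each whole task without interruption, with makespan at most $W/\lfloor M/2\rfloor+len(G)$.*

**Proof.** Let $s_i$ be the earliest start time of $A_{i,1}$ with unlimited processors, and index the tasks so that $s_1\le\dots\le s_N$. Running each $\tau_i$ on its own processor during
$$[\,s_i-C_{i,1},\ s_i+A_{i,1}+C_{i,2}\,]\subseteq[0,len(G)]$$
respects $G$. This settles the case $M\ge N$, so assume $M<N$.

**Part 1.** Partition the tasks by a balanced coloring of these intervals. If $n(t)$ intervals contain $t$, then $\mu(t)\le\lceil n(t)/M\rceil\le(n(t)+M-1)/M$. Since $\int n(t)\,dt=W$, Lemma 4 gives the bound.

**Part 2.** Let $m=\lfloor M/2\rfloor$. Call $C_{i,1}$ the *head* of $\tau_i$ and the remainder its *tail*. We first delay the tails by amounts $0=u_1\le\dots\le u_N$. Choose $u_i\ge u_{i-1}$ minimal such that fewer than $m$ earlier tails run at time $s_i+u_i$, and start tail $i$ then.

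At most $m$ tails run at any time. The intervals $[s_i+u_{i-1},s_i+u_i)$ are disjoint, have total length $u_N$, and are covered by $m$ tails throughout. Hence $u_N\le\sum_i(A_{i,1}+C_{i,2})/m$.

The same procedure in reversed time, followed by a translation, gives $0=u'_1\le\dots\le u'_N\le\sum_iC_{i,1}/m$ such that at most $m$ heads overlap when head $i$ ends at $s_i+u'_i$.

Now end head $i$ and start tail $i$ at $t_i=s_i+u_i+u'_i$. For $i<j$, the difference $t_j-t_i$ is at least $s_j-s_i$, so $G$ is respected. It is also at least the corresponding difference in each of the two auxiliary placements. Thus no new pair of tails, and no new pair of heads, overlaps. Pairwise overlapping intervals have a common point, so at most $m$ heads and $m$ tails run at any time.

The tasks now form intervals of which at most $2m\le M$ overlap. Assign them to free processors in order of their start times. The makespan is at most $len(G)+u_N+u'_N\le len(G)+W/m$. ∎

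Combined with the graph construction of [2, Lemma 5], which achieves $len(G)\le(1+\epsilon)len(G^*)$, Part 1 gives the ratio $2+\epsilon-\frac{1+\epsilon}M$ without any migration. It also shows that the partitioned lower bound of [2, Theorem 6] cannot be improved when all subjobs are preemptive.

**Corollary 1.** *With one critical section per task, the ratio of the dependency graph approach is exactly $2-\frac1M$ under global, semi-partitioned, and preemptive partitioned scheduling.*

**Proof.** Both $W/M$ and $len(G^*)$ are lower bounds on the makespan of any schedule of the task set. The upper bound therefore follows from (1) and Theorem 6.

The lower bound is in [2], except for global scheduling. A version of their instance with shorter tasks covers all three cases. Use one semaphore, one task with lengths $(0,1,2/K)$, and $(M-1)K$ small tasks with lengths $(0,\delta,1/K)$, where $(M-1)K\delta<1/K$.

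The critical path has length $1+2/K$ if the large task comes first, and is longer otherwise. So under $G^*$ no small task runs before time $1$, and the makespan is at least $1+(M-1)/M$. If the large task instead comes last and has its own processor, with $K$ small tasks on each other processor, a non-preemptive schedule finishes by $1+3/K$. Let $K\to\infty$. ∎

## 6 Conclusion

For frame-based tasks and a given dependency graph, our findings are as follows:

- Without preemption, partitioning costs a factor $\Theta(\min\{k,M\})$ in the worst case. This loss concerns optimal schedules, so no better heuristic for the second step can remove it. Our instances are large and their execution times span many orders of magnitude, so they do not predict the loss on typical workloads.
- For unbounded $k$, no polynomial-time algorithm for $P|prec,tied|C_{\max}$ improves the trivial ratio $M$ by more than an additive constant, unless $\mathcal P=\mathcal{NP}$. Without ties, list scheduling achieves $2-\frac1M$.
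- Preemption of all subjobs reduces the worst-case cost to $\Lambda_M$. With one critical section per task, it recovers Graham's bound.

Two gaps remain. The constants in Theorems 2 and 4 differ. For $k=1$ without preemption, the ratio of the partitioned approach is only known to lie between $2-\frac1M$ and $1+M/\lfloor M/2\rfloor$.
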